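\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\reals}{\mathbb R}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bc}{\bm c}
\newcommand{\bp}{\bm p}
\newcommand{\bmm}{\bm m}
\newcommand{\bl}{\bm\ell}
\newcommand{\bpi}{\bm\pi}
\newcommand{\blam}{\bm\lambda}
\DeclareMathOperator{\ex}{\mathbb E}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Exact Second-order Regret\\ for Experts and Combinatorial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order regret bounds charge the learner for variance instead of time. We ask which of these bounds can be achieved. We show that a Lipschitz second-order bound is achievable in the worst case if and only if Thompson sampling satisfies it on average under every prior. No constant is lost, and the variance may depend on the learner's own predictions.

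We use this test to prove that, for coordinate-wise bounds, every combinatorial game is equivalent to $K$ separate games with two experts. This determines the minimax regret under variance budgets for every concept class, and so for any number of experts, up to an additive term that does not grow with the budgets. We also settle a question of Koolen and van Erven: the factor $K$ in their cost of learning the learning rate is necessary for every concept class. A new algorithm attains the sharp constant.
\end{abstract}

\section{Introduction}
We consider online learning with linear loss over a class $\C\subseteq\{0,1\}^K$ of concepts, such as experts, subsets, permutations or paths. In round $t$ the learner picks a usage $\bu_t\in\U=\conv(\C)$, sees a loss vector $\bl_t\in[-1,1]^K$ and pays $\bu_t^\top\bl_t$. Its regret with respect to $\bv\in\U$ is $R_T^{\bv}=\sum_{t\le T}(\bu_t-\bv)^\top\bl_t$.

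A \emph{second-order} bound controls the regret by a cumulative variance. A \emph{quantile} bound improves for comparators that are close to a prior. \citet{KvE} combined the two, with Squint for experts and Component iProd for general $\C$. Up to constants and lower-order terms, the latter guarantees
\begin{equation}\label{eq:kve}
R_T^{\bv}~\prec~\sqrt{V_T^{\bv}\big(\triangle_2(\bv\|\bpi)+K\ln\ln T\big)}
\qquad\text{for each $\bv\in\U$.}
\end{equation}
Here $\triangle_2$ is the binary relative entropy summed over coordinates, $\bpi$ is a prior vector, and
\begin{equation}\label{eq:var}
V_T^{\bv}=\sum_{k=1}^K\big(v^kV_T^{k,1}+(1-v^k)V_T^{k,0}\big),
\qquad
V_T^{k,j}=\sum_{t=1}^T(u_t^k-j)^2(\ell_t^k)^2 .
\end{equation}
They asked for matching lower bounds in terms of variances and quantiles, and whether the factor $K$ can be reduced to $1$. One obstacle is that the learner controls its own variance. It can enlarge the right-hand side of \eqref{eq:kve} by playing erratically. The game is therefore not convex in its action, and the usual minimax arguments do not apply.

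\paragraph{First Contribution}
We remove this obstacle. Draw the losses and a comparator $\bc$ from a joint prior. Thompson sampling plays, on average, the posterior mean of $\bc$. Theorem~\ref{thm:ts} states that
\[
\text{a second-order bound is achievable}
\iff
\text{Thompson sampling meets it in expectation under every prior.}
\]
This holds for every compact decision set and every loss range. The reason is that an adversary can force the learner to play the posterior mean, using losses so small that their variance is negligible.

\paragraph{Second Contribution}
Component iProd is \emph{collapsed}, in the sense that its statistics concern single coordinates. We show that for bounds that are sums over coordinates, the game itself collapses (Theorem~\ref{thm:collapse}). Any $K$ two-expert guarantees can be merged, at no cost, into a guarantee for a learner that plays in $\U$. Conversely, in the limit of small losses, every achievable guarantee arises in this way.

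This makes the game solvable. Suppose that the losses obey budgets $\sum_t(\ell_t^k)^2\le S_k$. Let $I$ be the Gaussian isoperimetric profile and $H$ the binary entropy. For every class $\C$,
\begin{equation}\label{eq:intro}
0~\le~\text{minimax regret}-\max_{\bu\in\U}\sum_{k=1}^K\sqrt{S_k}\,I(u^k)~\le~\max_{\bu\in\U}\sum_{k=1}^KH(u^k)
\end{equation}
(Theorem~\ref{thm:budget}). The algorithm solves one separable concave program per round. We obtain the minimax quantile regret and the Pareto frontier of regret trade-offs with the same kind of additive accuracy.

\paragraph{Third Contribution}
For unknown variances we introduce \emph{Component Squint}, which improves \eqref{eq:kve} by tuning a separate learning rate for each coordinate. For every class without constant coordinates, the critical value of $\kappa$ in a bound with leading term $\sqrt{\kappa V_T^{\bc}\ln\ln T}$ is exactly $2K$ (Theorem~\ref{thm:K}). So the factor $K$ cannot be removed.

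\subsection{Related work}
\citet{FRS15} study the achievability of bounds that depend on the data and the comparator, but not on the learner's play. Duality between worst-case and Bayesian regret appears in \citet{AABR} and \citet{BDKP}. Links between posterior sampling and adversarial learning are developed by \citet{GPS}, \citet{BS} and \citet{LG}. Defining a potential as a supremum over martingales is the method of Pisier and Burkholder, used in online learning by \citet{SST} and \citet{FRS18}. Our splitting of posteriors follows \citet{AM}.

Lower bounds for particular quantile and second-order guarantees are given by \citet{Negrea}, \citet{MZ} and \citet{Freund}. Recent variants of Squint are due to \citet{Luo} and \citet{Orabona}. Individual learning rates on constrained domains are treated by \citet{CLW}, with a $\ln T$ overhead, and by \citet{CO}, through modified losses. For combinatorial games with a fixed horizon, \citet{KWK} and \citet{ABL} give matching rates for specific or worst-case classes. Under a different loss normalization, \citet{Fan} determine the rate for all classes within a factor $\sqrt{\ln K}$.

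Exact results are rarer. With a fixed or geometric horizon, explicit solutions are known for at most five experts \citep{ABG,BEZ,BEK,CD}. \citet{AWY} solve the experts game with a first-order loss budget. \citet{Koolen} finds the Pareto frontier for two experts, and \citet{ZR} realize general one-dimensional trade-offs up to an additive $O(\ln T)$. The function $I$ describes the maximal variation of a single bounded martingale \citep{MertensZamir}. The leading term in \eqref{eq:intro} is known in robust optimization as the largest value of $\ex\max_{\bc}\bc^\top\bm X$ over all couplings of variables $X^k\sim N(0,S_k)$ \citep{MN,NST}. To our knowledge it has not been identified as the value of a learning game.

\paragraph{Outline}
Section~\ref{sec:ts} develops the Thompson sampling test, and Section~\ref{sec:collapse} the reduction to two experts. Section~\ref{sec:choices} analyses two explicit algorithms and proves matching lower bounds. Section~\ref{sec:conclusion} lists open problems. The longer proofs are in Appendix~\ref{app}.

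\section{\emph{Thompson Sampling}: a Test for Second-order Bounds}\label{sec:ts}
In this section $\C\subset\reals^K$ is any non-empty compact set, $\U=\conv(\C)$, and the losses lie in $[-\delta,\delta]^K$. We call $\delta$ the \emph{range}. The learner's usage is a deterministic function of the past losses. Norms are Euclidean.

A \emph{second-order bound} consists of a statistic and a real-valued function,
\[
V_T=\sum_{t=1}^Tq(\bu_t,\bl_t)\in\reals^d
\qquad\text{and}\qquad B(\bc,V).
\]
We require that $q$ is continuous with $\|q(\bu,\bl)\|\le A\|\bl\|^2$, and that each $B(\bc,\cdot)$ is $L$-Lipschitz, for some constants $A$ and $L$. The bound is \emph{achievable} if some learner ensures $R_T^{\bc}\le B(\bc,V_T)$ for all $T\ge0$, all loss sequences and all $\bc\in\C$.

The variances used by Squint, Component iProd, AdaHedge and AdaGrad are of this form. A square root becomes Lipschitz when $\sqrt V$ is replaced by $\sqrt{1+\max\{V,0\}}$. Bounds against mixtures, such as quantile bounds, are covered by taking $\C=\U$.

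All our learners use one prediction rule,
\begin{equation}\label{eq:rule}
\bu_{T+1}\in\argmax_{\bv\in\U}\big\{R_T^{\bv}+\Psi(\bv,V_T)\big\},
\end{equation}
which is Follow the Regularized Leader with regularizer $-\Psi$. The \emph{potential} $\Psi(\cdot,V)$ is real-valued, concave and upper semicontinuous on $\U$. We call it \emph{admissible} if
\begin{equation}\label{eq:adm}
(\bu-\bv)^\top\bl+\Psi\big(\bv,V+q(\bu,\bl)\big)~\le~\Psi(\bu,V)+\blam^\top(\bv-\bu)
\end{equation}
for all $\bu,\bv\in\U$, all $V$ and $\bl$ that can occur, and every supergradient $\blam$ of $\Psi(\cdot,V)$ at $\bu$.

\begin{lemma}\label{lem:ftrl}
If $\Psi$ is admissible, then \eqref{eq:rule} ensures $R_T^{\bv}\le\max_{\bu\in\U}\Psi(\bu,0)-\Psi(\bv,V_T)$ for all $T$ and $\bv\in\U$.
\end{lemma}
\begin{proof}
By \eqref{eq:rule}, $\blam=\sum_{t\le T}\bl_t$ is a supergradient of $\Psi(\cdot,V_T)$ at $\bu=\bu_{T+1}$. So \eqref{eq:adm} gives, for every $\bv$,
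\[
R_{T+1}^{\bv}+\Psi(\bv,V_{T+1})\le R_T^{\bv}+\Psi(\bu,V_T)+\blam^\top(\bv-\bu)=R_T^{\bu}+\Psi(\bu,V_T).
\]
Hence the maximum in \eqref{eq:rule} never increases.
\end{proof}

We now describe the priors. A \emph{scenario} is a finite probability space with a filtration $\F_0\subseteq\dots\subseteq\F_T$, where $\F_0$ is trivial, together with adapted losses $\bl_1,\dots,\bl_T$ and a random comparator $\bc\in\C$. The filtration may carry side information, and $\bc$ need not be $\F_T$-measurable. We view the atoms of the filtration as the nodes of a tree. The scenario is \emph{binary} if each node has at most two children.

Let $\bp_t=\ex[\bc\mid\F_t]$. Thompson sampling has usage $\bp_{t-1}$ in round $t$. Its \emph{excess} over the bound is
\begin{equation}\label{eq:excess}
\ex\Big[\sum_{t=1}^T(\bp_{t-1}-\bc)^\top\bl_t-B\Big(\bc,\sum_{t=1}^Tq(\bp_{t-1},\bl_t)\Big)\Big].
\end{equation}

\begin{theorem}[Thompson Sampling Test]\label{thm:ts}
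For a second-order bound the following are equivalent.
\begin{enumerate}
\item[(i)] The bound is achievable.
\item[(ii)] Every scenario has excess at most zero.
\item[(iii)] Every binary scenario has excess at most zero.
\item[(iv)] Some admissible potential satisfies $\Psi(\cdot,0)\le0$ and $\Psi(\bc,V)\ge-B(\bc,V)$ for all $\bc\in\C$ and all $V$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
To decide whether a bound with a learner-dependent variance is achievable, it suffices to compute that variance for Thompson sampling. Moreover, the excess is linear in $B$, so the achievable bounds form a convex set. This does not follow by averaging two learners, because averaging usages can shrink the variance \eqref{eq:var}.

\section{\emph{Collapse}: from Combinatorial Games to Two Experts}\label{sec:collapse}
From now on $\C\subseteq\{0,1\}^K$. A coordinate that is constant on $\C$ contributes no regret, so we assume there is none. The relative interior of $\U$ then lies in $(0,1)^K$. The \emph{two-expert game} is the case $K=1$, $\C=\{0,1\}$, in which $\ell$ is the difference between the two experts' losses. For $b:\C\to\reals$ we write
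\[
\bar b(\bu)=\min\big\{\ex_Pb(\bc):\text{$P$ is a distribution on $\C$ with mean $\bu$}\big\}.
\]
This function is convex and continuous on $\U$. Our first observation is that admissible potentials can be added.

\begin{lemma}\label{lem:sum}
Let $\psi_1,\dots,\psi_K$ be admissible for the two-expert game, and let $V^k$ be the statistic of $\psi_k$ computed on coordinate $k$. Then $\Psi(\bu,V)=\sum_k\psi_k(u^k,V^k)-\bar b(\bu)$ is admissible on $\U$, for any $b$.
\end{lemma}
\begin{proof}
By the sum rule (fact (R2) in Appendix~\ref{app}), any supergradient of $\Psi$ at $\bu$ equals $(\lambda^1,\dots,\lambda^K)+\bm\mu$. Here $\lambda^k$ is a supergradient of $\psi_k$ at $u^k$, and $-\bar b(\bv)\le-\bar b(\bu)+\bm\mu^\top(\bv-\bu)$ for $\bv\in\U$. Add this inequality to the $K$ instances of \eqref{eq:adm}.
\end{proof}

A \emph{coordinate-wise bound} has the form
\begin{equation}\label{eq:cw}
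B(\bc,V_T)=b(\bc)+\sum_{k=1}^Kf_k(c^k,V_T^k),
\qquad
V_T^k=\sum_{t=1}^Ta_k(u_t^k)(\ell_t^k)^2 .
\end{equation}
The weights $a_k:[0,1]\to[0,\infty)^d$ are Lipschitz. Each $f_k(j,\cdot)$ is Lipschitz and non-decreasing in every argument. The term $b$ is arbitrary, so it may encode any prior on concepts. The choice $a_k(u)=(u^2,(1-u)^2)$ gives the variances in \eqref{eq:var}, and $a_k=1$ gives
\[
Q_T^k=\sum_{t=1}^T(\ell_t^k)^2 .
\]
We call $B$ \emph{achievable in the limit} if for every $\epsilon>0$ the bound $B+\epsilon(1+\sum_kQ_T^k)$ is achievable at some range $\delta>0$. This is the usual diffusion scaling, in which individual losses are small compared to the bound. A bound that is achievable at any one range is achievable in the limit.

\begin{theorem}[Collapse]\label{thm:collapse}
Let $B$ be a coordinate-wise bound. Call real numbers $\beta_{k,0},\beta_{k,1}$ \emph{offsets} if $\sum_k\beta_{k,c^k}\le b(\bc)$ for all $\bc\in\C$. Associate with them the $K$ two-expert bounds
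\begin{equation}\label{eq:two}
B_k(j,V)=\beta_{k,j}+f_k(j,V),\qquad j\in\{0,1\}.
\end{equation}
\begin{enumerate}
\item[(a)] If for some offsets every $B_k$ is achievable at range $\delta$, then $B$ is achievable at range $\delta$.
\item[(b)] $B$ is achievable in the limit if and only if, for some offsets, every $B_k$ is achievable in the limit.
\end{enumerate}
\end{theorem}

The concept class thus enters only through linear inequalities on $2K$ numbers. The hard direction is the necessity in (b). The adversary must play optimally in all coordinates at once, while the $K$ bits it is aiming for must jointly form a concept.

Our tool is the urn of \citet{Moran}. Fill an urn with $N$ concepts in proportions $P$. In each step, choose an ordered pair of distinct balls uniformly at random and overwrite the second by a copy of the first. The composition of the urn is a martingale. After a time with finite mean, all balls show the same concept $\bc$. Writing $\bmm_n$ for the average of the balls after $n$ steps, we have
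\begin{equation}\label{eq:urn}
\bc\sim P,\qquad \ex[\bc\mid\text{first $n$ steps}]=\bmm_n,\qquad m_n^k-m_{n-1}^k\in\{0,\pm1/N\}.
\end{equation}
The posterior of a bit is a single number, and here it moves in small steps until it reaches $0$ or $1$. Each coordinate can therefore replay any binary two-expert scenario at its own pace. A second-order bound does not see the pace.

\section{Two Choices of the Potential}\label{sec:choices}
We now give explicit algorithms for losses in $[-1,1]^K$.

\subsection{Known Budgets: \emph{Component Gauss}}
Fix budgets $S_1,\dots,S_K>0$. The adversary may play any number of rounds, subject to $Q_T^k\le S_k$ for all $k$. For $b:\C\to\reals$ let
\[
\Val(b)=\inf_{\text{learner}}\ \sup_{T,\,\bl_1,\dots,\bl_T}\ \max_{\bc\in\C}\big(R_T^{\bc}-b(\bc)\big),
\]
so that $\Val(0)$ is the minimax regret.

Let $I(u)$ be the standard normal density evaluated at the standard normal $u$-quantile, with $I(0)=I(1)=0$. It is concave and symmetric about $1/2$, and $I''=-1/I$. Let $H(u)=-u\ln u-(1-u)\ln(1-u)$. We define \emph{Component Gauss} as the rule \eqref{eq:rule} with the potential of Lemma~\ref{lem:sum} and
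\begin{equation}\label{eq:gauss}
\psi_k(u,Q)=\sqrt{S_k-Q}\;I(u)+H(u).
\end{equation}
For affine $b$ this is a separable concave program over $\U$, like the projection step of Component Hedge \citep{KWK}. The entropy term pays for the entire error of discrete time:

\begin{lemma}\label{lem:gauss}
The potential \eqref{eq:gauss} is admissible for losses with $|\ell|\le1$ and $Q+\ell^2\le S_k$.
\end{lemma}

\begin{theorem}[Minimax Regret]\label{thm:budget}
For every class $\C$, all budgets and every $b$,
\[
\max_{\bu\in\U}\Big\{\sum_k\sqrt{S_k}I(u^k)-\bar b(\bu)\Big\}
~\le~\Val(b)~\le~
\max_{\bu\in\U}\Big\{\sum_k\big(\sqrt{S_k}I(u^k)+H(u^k)\big)-\bar b(\bu)\Big\}.
\]
Component Gauss guarantees the upper bound. If all $S_k\ge1$, then also $\Val(0)\ge\frac1{12}\max_{\bu\in\U}\sum_kH(u^k)$.
\end{theorem}

This proves \eqref{eq:intro}. The last statement shows that the upper bound on $\Val(0)$ is within a factor $13$ of the truth for all budgets $S_k\ge1$, even when the entropy term dominates.

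Suppose that all budgets equal $S$, all concepts have $s$ ones, and $\U$ contains the constant vector $s/K$. By Jensen's inequality that vector attains both maxima in \eqref{eq:intro}. Using $H(u)\le u\ln(e/u)$ we find:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Class & Minimax regret at least & Additive gap at most\\\hline
$K$ experts & $K\,I(1/K)\sqrt S$ & $\ln(eK)$\\
subsets of size $s$ & $K\,I(s/K)\sqrt S$ & $s\ln(eK/s)$\\
permutations of $n$ items & $n^2I(1/n)\sqrt S$ & $n\ln(en)$\\
spanning trees on $n\ge3$ vertices & $\binom n2I(2/n)\sqrt S$ & $(n-1)\ln(en/2)$
\end{tabular}
\end{center}
With $S=T$ the upper bounds also apply to a fixed horizon $T$. For three and four experts our leading constants are $1.091$ and $1.271$. The fixed-horizon constants, rescaled to losses in $[-1,1]$, are $1.064$ and $1.253$ \citep{ABG,BEZ}.

\begin{corollary}[Quantiles and Priors]\label{cor}\leavevmode
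\begin{enumerate}
\item[(a)] Consider $K$ experts with equal budgets $S$, and let $\epsilon=s/K$ for an integer $1\le s<K$. The minimax regret with respect to the average of the best $s$ experts lies between $\sqrt S\,I(\epsilon)/\epsilon$ and $\sqrt S\,I(\epsilon)/\epsilon+\ln(e/\epsilon)$.
\item[(b)] For any class $\C$ and $\bpi\in(0,1)^K$ let
\[
b_{\bpi}(\bv)=\sum_k\sqrt{S_k}\big(I(\pi^k)+I'(\pi^k)(v^k-\pi^k)\big).
\]
Component Gauss with a suitable affine $b$ ensures $R_T^{\bv}\le b_{\bpi}(\bv)+\triangle_2(\bv\|\bpi)$ for all $\bv\in\U$. Conversely, if any learner ensures $R_T^{\bc}\le b(\bc)$ for all $\bc\in\C$, then $b\ge b_{\bpi}$ on $\C$ for some $\bpi\in\U\cap(0,1)^K$.
\end{enumerate}
\end{corollary}

A regret trade-off has one entry per concept, so it may have exponentially many. By (b), up to the term $\triangle_2$, the optimal trade-offs are described by a prior vector with only $K$ entries.

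\subsection{Unknown Variances: \emph{Component Squint}}
We return to the variances \eqref{eq:var}. Fix $\bpi\in(0,1)^K$ and a prior $\gamma$ on countably many learning rates in $(0,1/2]$. Put $\omega(\eta)=-\eta-\ln(1-\eta)$, so that $\omega(\eta)\le\frac{\eta^2}{2(1-\eta)}\le\eta^2$. Let $F(x,V)=\ex_{\gamma(\eta)}e^{\eta x-\omega(\eta)V}$. This is the mixture underlying Squint, with $\omega(\eta)$ in place of $\eta^2$.

\emph{Component Squint} is the rule \eqref{eq:rule} with $\Psi=\sum_k\psi_k$, where
\begin{equation}\label{eq:squint}
\psi_k\big(u,(V^0,V^1)\big)=-\sup\big\{(1-u)x_0+ux_1~:~(1-\pi^k)F(x_0,V^0)+\pi^kF(x_1,V^1)\le1\big\}.
\end{equation}

\begin{theorem}[Component Squint]\label{thm:squint}
For all $T$ and $\bv\in\U$, Component Squint ensures
\[
R_T^{\bv}\le\sum_{k=1}^K\ \inf_{\eta:\gamma(\eta)>0}
\frac{\omega(\eta)\big(v^kV_T^{k,1}+(1-v^k)V_T^{k,0}\big)+\triangle_2(v^k\|\pi^k)-\ln\gamma(\eta)}{\eta}.
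\]
\end{theorem}

Using the same $\eta$ in every term recovers the guarantee of Component iProd \citep[Lemma~7]{KvE}. The cost $-\ln\gamma(\eta)$ is still paid $K$ times, but it now buys $K$ learning rates. Paying it $K$ times is unavoidable:

\begin{theorem}[Cost of Learning the Learning Rate]\label{thm:K}
Let $\C\subseteq\{0,1\}^K$ have no constant coordinate.
\begin{enumerate}
\item[(a)] If $\kappa>2K$, then there are $\gamma$, $\bpi$ and a constant $D$ for which Component Squint ensures
\[
R_T^{\bv}\le\sqrt{\kappa V_T^{\bv}\ln\ln T}+D\ln\ln T\qquad\text{for all $T\ge3$ and $\bv\in\U$.}
\]
\item[(b)] If $0\le\kappa<2K$ and $T\ge T_0(\C,\kappa)$, then for every learner, even one that knows $T$, there are losses $\bl_1,\dots,\bl_T\in[-1,1]^K$ and a concept $\bc\in\C$ with
\[
R_T^{\bc}>\sqrt{\kappa V_T^{\bc}\ln\ln T}+T^{1/10}.
\]
\end{enumerate}
\end{theorem}

\section{Conclusion and Future Work}\label{sec:conclusion}
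We have characterized the achievable second-order bounds by a Bayesian test, reduced coordinate-wise bounds for combinatorial games to two experts, and solved the game with variance budgets.

Several questions remain. The learner in Theorem~\ref{thm:ts} is not efficient in general, and we do not know which bounds have tractable potentials. The lower bounds in Theorems~\ref{thm:ts}, \ref{thm:collapse} and~\ref{thm:budget} use many rounds with small losses, so they do not determine the regret at a fixed horizon. Finally, the collapse relies on each coordinate of a concept being a bit. It would be interesting to know the exact value when coordinates take three or more values, as they do when several quantiles must be served at once.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Abbasi-Yadkori et~al.(2017)]{ABG} Y.~Abbasi-Yadkori, P.~Bartlett and V.~Gabillon. Near minimax optimal players for the finite-time 3-expert prediction problem. \emph{NeurIPS}, 2017.
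\bibitem[Abernethy et~al.(2008)]{AWY} J.~Abernethy, M.~Warmuth and J.~Yellin. Optimal strategies from random walks. \emph{COLT}, 2008.
\bibitem[Abernethy et~al.(2009)]{AABR} J.~Abernethy, A.~Agarwal, P.~Bartlett and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem[Audibert et~al.(2014)]{ABL} J.-Y.~Audibert, S.~Bubeck and G.~Lugosi. Regret in online combinatorial optimization. \emph{Math.\ Oper.\ Res.}, 2014.
\bibitem[Aumann and Maschler(1995)]{AM} R.~Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[Bayraktar et~al.(2020)]{BEZ} E.~Bayraktar, I.~Ekren and X.~Zhang. Finite-time 4-expert prediction problem. \emph{Comm.\ Partial Differential Equations}, 2020.
\bibitem[Bayraktar et~al.(2026)]{BEK} E.~Bayraktar, I.~Ekren and N.~Kolliopoulos. Prediction with five experts and geometric stopping: a probabilistic construction and analytic verification. arXiv:2609.17986.
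\bibitem[Bubeck et~al.(2015)]{BDKP} S.~Bubeck, O.~Dekel, T.~Koren and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem[Bubeck and Sellke(2020)]{BS} S.~Bubeck and M.~Sellke. First-order Bayesian regret analysis of Thompson sampling. \emph{ALT}, 2020.
\bibitem[Calder and Drenska(2026)]{CD} J.~Calder and N.~Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186.
\bibitem[Chen et~al.(2021)]{CLW} L.~Chen, H.~Luo and C.-Y.~Wei. Impossible tuning made possible: a new expert algorithm and its applications. \emph{COLT}, 2021.
\bibitem[Cutkosky and Orabona(2018)]{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[Fan et~al.(2015)]{FGL} X.~Fan, I.~Grama and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electron.\ J.\ Probab.}, 2015.
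\bibitem[Fan et~al.(2025)]{Fan} Z.~Fan, A.~Maiti, K.~Jamieson, L.~Ratliff and G.~Farina. On the universal near optimality of Hedge in combinatorial settings. \emph{NeurIPS}, 2025.
\bibitem[Foster et~al.(2015)]{FRS15} D.~Foster, A.~Rakhlin and K.~Sridharan. Adaptive online learning. \emph{NeurIPS}, 2015.
\bibitem[Foster et~al.(2018)]{FRS18} D.~Foster, A.~Rakhlin and K.~Sridharan. Online learning: sufficient statistics and the Burkholder method. \emph{COLT}, 2018.
\bibitem[Freund et~al.(2026)]{Freund} Y.~Freund, N.~Harvey, V.~Portella, Y.~Qi and Y.-X.~Wang. A second order regret bound for NormalHedge. arXiv:2602.08151.
\bibitem[Gravin et~al.(2016)]{GPS} N.~Gravin, Y.~Peres and B.~Sivan. Towards optimal algorithms for prediction with expert advice. \emph{SODA}, 2016.
\bibitem[Koolen(2013)]{Koolen} W.~Koolen. The Pareto regret frontier. \emph{NeurIPS}, 2013.
\bibitem[Koolen and van Erven(2015)]{KvE} W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015. arXiv:1502.08009.
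\bibitem[Koolen et~al.(2010)]{KWK} W.~Koolen, M.~Warmuth and J.~Kivinen. Hedging structured concepts. \emph{COLT}, 2010.
\bibitem[Lattimore and Gy\"orgy(2021)]{LG} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem[Luo(2026)]{Luo} H.~Luo. A short note on a variant of the Squint algorithm. arXiv:2603.03409.
\bibitem[Marinov and Zimmert(2021)]{MZ} T.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Meilijson and N\'adas(1979)]{MN} I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths. \emph{J.\ Appl.\ Probab.}, 1979.
\bibitem[Mertens and Zamir(1977)]{MertensZamir} J.-F.~Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel J.\ Math.}, 1977.
\bibitem[Moran(1958)]{Moran} P.~Moran. Random processes in genetics. \emph{Proc.\ Cambridge Philos.\ Soc.}, 1958.
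\bibitem[Natarajan et~al.(2009)]{NST} K.~Natarajan, M.~Song and C.-P.~Teo. Persistency model and its applications in choice modeling. \emph{Management Science}, 2009.
\bibitem[Negrea et~al.(2021)]{Negrea} J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona and D.~Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. \emph{NeurIPS}, 2021.
\bibitem[Orabona(2026)]{Orabona} F.~Orabona. A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926.
\bibitem[Rockafellar(1970)]{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Srebro et~al.(2011)]{SST} N.~Srebro, K.~Sridharan and A.~Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
\bibitem[Zhang and Ramdas(2026)]{ZR} Z.~Zhang and A.~Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.
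\end{thebibliography}

\appendix
\section{Proofs}\label{app}
We use three facts from \citet{Rock}.
\begin{enumerate}
\item[(R1)] (Theorem 25.6.) Let $\Psi$ be real-valued, concave and upper semicontinuous on a compact convex set $\U$, and work in the affine hull of $\U$. Consider the limits of $\nabla\Psi(\bw_i)$ along points of differentiability $\bw_i\to\bu$. Every supergradient at $\bu$ is an element of the closed convex hull of these limits, plus a vector $\bm n$ with $\bm n^\top(\bv-\bu)\ge0$ for all $\bv\in\U$.
\item[(R2)] (Theorem 23.8.) If the relative interiors of the domains of finitely many proper concave functions have a common point, then every supergradient of their sum is a sum of supergradients.
\item[(R3)] (Theorem 31.1.) If a proper concave function lies below a proper convex function, and the relative interiors of their domains meet, then some affine function lies between them.
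\end{enumerate}

\subsection{Theorem~\ref{thm:ts}}
\begin{proof}
The implication (ii)$\Rightarrow$(iii) is trivial, and (iv)$\Rightarrow$(i) is Lemma~\ref{lem:ftrl}.

\emph{(i)$\Rightarrow$(ii).} Fix a learner that achieves the bound, a scenario and $\epsilon>0$. Choose $\zeta>0$ with $\zeta\operatorname{diam}(\U)\le\delta$ and $LA\zeta\le1/2$. For $t=1,\dots,T$ proceed as follows. As long as the learner's next usage $\bu$ satisfies $\|\bu-\bp_{t-1}\|>\epsilon$, insert a \emph{forcing round} with loss $\zeta(\bu-\bp_{t-1})$. Once $\|\bu-\bp_{t-1}\|\le\epsilon$, present the scenario's loss $\bl_t$.

The forcing rounds that precede $\bl_t$ are $\F_{t-1}$-measurable. Each of them increases $\ex[R^{\bc}\mid\F_{t-1}]$ by $\zeta\|\bu-\bp_{t-1}\|^2$. It changes $B(\bc,V)$ by at most $LA\zeta^2\|\bu-\bp_{t-1}\|^2$, which is at most half as much. So $\ex[R^{\bc}-B(\bc,V)\mid\F_{t-1}]$ increases by at least $\zeta\epsilon^2/2$. This quantity is never positive, so there are finitely many forcing rounds.

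Split the final regret and statistic into the parts $R_s^{\bc},V_s$ from scenario rounds and $R_f^{\bc},V_f$ from forcing rounds. Then
\[
0\ge\ex[R^{\bc}-B(\bc,V)]\ge\ex[R_s^{\bc}-B(\bc,V_s)]+\ex\big[R_f^{\bc}-L\|V_f\|\big].
\]
The last term is non-negative by the same estimates. As $\epsilon\to0$, the term before it converges to \eqref{eq:excess}, by continuity of $q$.

\emph{(iii)$\Rightarrow$(iv).} Let $\Psi(\bu,V)$ be the supremum of the excess over binary scenarios with $\bp_0=\bu$, for the shifted bound $B(\bc,V+\cdot)$. Scenarios of length zero show that $\Psi>-\infty$ on $\U$ and that $\Psi(\bc,V)\ge-B(\bc,V)$. By (iii), $\Psi(\cdot,0)\le0$. It follows that $\Psi$ is finite and $L$-Lipschitz in $V$.

Two binary scenarios can be joined by a first round that chooses between them, after padding the shorter one with zero losses. Joining with zero loss shows that $\Psi(\cdot,V)$ is concave.

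Let $\bw$ be a point in the relative interior of $\U$ at which $\Psi(\cdot,V)$ is differentiable. Fix $\bv\in\U$ and a loss $\bl$. For small $\alpha>0$ we have $\bw_\alpha=(\bw-\alpha\bv)/(1-\alpha)\in\U$. With probability $\alpha$, present $\bl$ and continue with a scenario that starts at $\bv$. Otherwise present zero loss and continue with one that starts at $\bw_\alpha$. The joined scenario starts at $\bw$, so
\[
\Psi(\bw,V)\ge\alpha\big[(\bw-\bv)^\top\bl+\Psi(\bv,V+q(\bw,\bl))\big]+(1-\alpha)\Psi(\bw_\alpha,V).
\]
Subtract $(1-\alpha)\Psi(\bw,V)$, divide by $\alpha$ and let $\alpha\to0$. This gives \eqref{eq:adm} at $\bw$, with $\blam=\nabla\Psi(\bw,V)$.

Now replace each $\Psi(\cdot,V)$ by its upper semicontinuous hull, which changes it only on the relative boundary. The properties above persist. For \eqref{eq:adm} this is because its other terms are continuous in $\bv$.

Fix $\bu\in\U$ and $V$. If $\bw_i\to\bu$ and $\nabla\Psi(\bw_i,V)\to\blam$, then \eqref{eq:adm} holds for $(\bu,\blam)$, because its left-hand side is continuous in $\bu$ and $\limsup\Psi(\bw_i,V)\le\Psi(\bu,V)$. The set of $\blam$ that satisfy \eqref{eq:adm} at $\bu$ is closed and convex, and is preserved by adding the vectors $\bm n$ of (R1). It therefore contains all supergradients.
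\end{proof}

\subsection{Theorem~\ref{thm:collapse}}
Choose $A$ and $L$ such that every component of every $a_k$ is $A$-Lipschitz with values in $[0,A]$, and every $f_k(j,\cdot)$ is $L$-Lipschitz.

Let $G_k^{\epsilon,\delta}(p)$ be the supremum of the excess over binary two-expert scenarios with range $\delta$ and $p_0=p$, for the bound $f_k(c,V)+\epsilon Q$. By joining scenarios we see that it is concave in $p$. In any such scenario,
\[
\ex\sum_t(p_{t-1}-c)\ell_t=\ex\sum_t(p_{t-1}-p_t)\ell_t\le\epsilon\ex Q+\frac{p(1-p)}{4\epsilon}.
\]
Together with the monotonicity of $f_k$ and the scenario of length zero, this gives
\[
0\le G_k^{\epsilon,\delta}(p)+(1-p)f_k(0,0)+pf_k(1,0)\le\frac{p(1-p)}{4\epsilon}.
\]
So $G_k^{\epsilon,\delta}$ is continuous on $[0,1]$. It decreases as $\delta\downarrow0$ and increases as $\epsilon\downarrow0$. Put $G_k=\lim_{\epsilon\downarrow0}\lim_{\delta\downarrow0}G_k^{\epsilon,\delta}$. This function is concave and bounded below, although it may a priori take the value $+\infty$.

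\begin{lemma}[Gluing]\label{lem:glue}
If the bound \eqref{eq:cw} is achievable in the limit, then every $G_k$ is finite, and $\sum_kG_k(u^k)\le\bar b(\bu)$ for all $\bu\in\U$.
\end{lemma}

\begin{proof}
Let $P$ be a distribution on $\C$ with rational, positive probabilities and mean $\bu$. Fix $\epsilon>0$, and let $\delta$ be so small that $B+\frac\epsilon2(1+\sum_kQ^k)$ is achievable at range $\delta$.

For each $k$ take a binary two-expert scenario with range $\delta$ and $p_0=u^k$. Its excess is continuous in the positive probabilities of its outcomes. By an arbitrarily small perturbation that preserves $p_0$, we may assume that these are rational. Let $N$ be a common denominator of $P$ and of all posteriors in the $K$ scenarios.

\emph{Construction.} Run the urn \eqref{eq:urn}, one step per round. Coordinate $k$ keeps a pointer into its own scenario tree, starting at the root. We maintain the invariant that $m^k=p$ whenever the pointer arrives at a node with posterior $p$.
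\begin{itemize}
\item Suppose the node has two children, with posteriors $p^-<p<p^+$ and losses $\ell^-,\ell^+$. Put $\theta=(\ell^+-\ell^-)/(p^+-p^-)$. In each urn step, coordinate $k$ emits the loss $\theta(m_n^k-m_{n-1}^k)$. When $m^k$ hits $p^-$ or $p^+$, the pointer moves to that child.
\item Suppose all children have posterior $p$. Put $\theta=0$ and $p^\pm=p$. The urn pauses for one round of zero loss, in which a child is drawn with the scenario's probabilities.
\item At a leaf, the coordinate emits zero loss.
\end{itemize}
In the first case $p^+-p^-\ge2/N$, so the emitted losses lie in $[-\delta,\delta]$.

The process ends when the urn is absorbed and all pointers are at leaves. Its duration has finite mean, and the posterior mean of $\bc$ is $\bmm$ throughout. Truncating it gives scenarios. By Theorem~\ref{thm:ts} and dominated convergence,
\begin{equation}\label{eq:glued}
\sum_k\ex\big[\tilde R^k-f_k(c^k,\tilde V^k)-\tfrac\epsilon2\tilde Q^k\big]\le\ex_Pb(\bc)+\tfrac\epsilon2 ,
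\end{equation}
where tildes mark the regret and statistics of Thompson sampling in coordinate $k$ of this process.

\emph{Comparison.} Fix $k$ and drop it from the notation. By optional stopping, the pointer moves with the scenario's probabilities, conditionally on the entire past. When it reaches a leaf with posterior $p$, the bit $c$ equals one with conditional probability $p$. So the pointer's path and $c$ together have the law of the original scenario. We use them to define the original quantities $\ell_t,p_t,R,V,Q$ on the same space.

Let $\ex_t$ denote expectation given the entire past at the pointer's arrival at depth $t-1$. Let $\theta_t$ and $p_t^\pm$ refer to that node, and put $\sigma_t^2=\ex_t(p_t-p_{t-1})^2$. The squared increments of $m$ during the stay at the node have expected sum $\sigma_t^2$. The expected regret during the stay is therefore $-\theta_t\sigma_t^2$. The same holds for round $t$ of the original scenario, where it equals $-\ex_t(p_t-p_{t-1})\ell_t$. Hence
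\begin{equation}\label{eq:sameR}
\ex\tilde R=\ex R .
\end{equation}

Let $Z_t$ be the sum of the squared losses emitted during the stay. Then
\begin{equation}\label{eq:Z}
\ex_tZ_t=\theta_t^2\sigma_t^2\le\ex_t\ell_t^2,\qquad\text{so that}\qquad\ex\tilde Q\le\ex Q .
\end{equation}
Each summand of $Z_t$ is at most $\delta^2$. At any moment of the stay, the expected sum of the remaining summands is $\theta_t^2(p_t^+-m)(m-p_t^-)\le\delta^2$. Expanding the square gives $\ex_tZ_t^2\le3\delta^2\ex_tZ_t$. Therefore $\ex_t(Z_t-\ell_t^2)^2\le4\delta^2\ex_t\ell_t^2$.

Let $a_{(i)}$ be component $i$ of the weight function. By its Lipschitz property and \eqref{eq:Z},
\[
\tilde V_{(i)}-V_{(i)}\le\sum_ta_{(i)}(p_{t-1})\big(Z_t-\ell_t^2-\ex_t[Z_t-\ell_t^2]\big)+A\sum_t(p_t^+-p_t^-)Z_t .
\]
The first sum is a martingale with second moment at most $4A^2\delta^2\ex Q$. For the second, use $(p_t^+-p_t^-)|\theta_t|\le2\delta$, the Cauchy--Schwarz inequality and $\ex\sum_t\sigma_t^2\le1/4$:
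\[
\ex\sum_t(p_t^+-p_t^-)Z_t\le2\delta\ex\sum_t|\theta_t|\sigma_t^2\le\delta\sqrt{\ex Q}.
\]
So the positive part of $\tilde V_{(i)}-V_{(i)}$ has mean at most $3A\delta\sqrt{\ex Q}$. Since $f$ is non-decreasing and Lipschitz,
\begin{equation}\label{eq:samef}
\ex f(c,\tilde V)\le\ex f(c,V)+3dLA\delta\sqrt{\ex Q}\le\ex f(c,V)+\frac\epsilon2\ex Q+\frac{(3dLA\delta)^2}{2\epsilon}.
\end{equation}

\emph{Conclusion.} Insert \eqref{eq:sameR}--\eqref{eq:samef} into \eqref{eq:glued} and take the supremum over the $K$ scenarios:
\[
\sum_kG_k^{\epsilon,\delta}(u^k)\le\ex_Pb(\bc)+\frac\epsilon2+\frac{K(3dLA\delta)^2}{2\epsilon}.
\]
Letting $\delta\downarrow0$ and then $\epsilon\downarrow0$ gives $\sum_kG_k(u^k)\le\ex_Pb(\bc)$.

In particular, each $G_k$ is finite at an interior point. Being concave and bounded below, it is finite on $[0,1]$, and hence lower semicontinuous there. The inequality thus extends to all distributions $P$.
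\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
(a) Theorem~\ref{thm:ts} provides admissible potentials with $\psi_k(\cdot,0)\le0$ and $\psi_k(j,V)\ge-B_k(j,V)$. Their sum is admissible on $\U$ by Lemma~\ref{lem:sum}. Lemma~\ref{lem:ftrl} then gives $R_T^{\bc}\le\sum_kB_k(c^k,V_T^k)\le B(\bc,V_T)$.

(b) For sufficiency, append $Q^k$ to the statistic $V^k$ and apply (a) with slack $\epsilon/K$ in each coordinate.

For necessity, Lemma~\ref{lem:glue} and (R3) give an affine function $h(\bu)=h_0+\sum_kh_ku^k$ with $\sum_kG_k(u^k)\le h(\bu)$ on $[0,1]^K$ and $h\le\bar b$ on $\U$. Put
\[
\beta_{k,0}=\sup_{p\in[0,1]}\big(G_k(p)-h_kp\big),\qquad\beta_{k,1}=\beta_{k,0}+h_k .
\]
Then $\sum_k\beta_{k,0}\le h_0$. So $\sum_k\beta_{k,c^k}\le h(\bc)\le b(\bc)$, and these numbers are offsets.

Fix $k$ and $\epsilon>0$. The compact sets $\{p:G_k^{\epsilon,\delta}(p)\ge\beta_{k,0}+h_kp+\epsilon\}$ shrink as $\delta\downarrow0$. Their intersection is empty, because $\lim_{\delta\downarrow0}G_k^{\epsilon,\delta}\le G_k$. So one of them is empty. At that range, every binary scenario has non-positive excess for the bound $B_k+\epsilon(1+Q)$. By Theorem~\ref{thm:ts} this bound is achievable.
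\end{proof}

\subsection{Lemma~\ref{lem:gauss}}
\begin{proof}
The potential has no supergradient at $u\in\{0,1\}$, so let $u\in(0,1)$. Put $g=-\ell$ and $\sigma=\sqrt{S_k-Q}$. By Taylor's formula and $I''=-1/I$, inequality \eqref{eq:adm} reads
\begin{equation}\label{eq:need}
g(v-u)-\big(\sigma-\sqrt{\sigma^2-g^2}\big)I(v)\le\int_u^v(v-w)\Big(\frac\sigma{I(w)}+\frac1{w(1-w)}\Big)\,\mathrm dw .
\end{equation}
This is clear if $g(v-u)\le0$. By symmetry and continuity we may thus assume that $g>0$ and $u<v<1$. Then $\sigma>0$. Put
\[
y=1-v,\qquad z=\frac{\sigma y}{I(v)},\qquad\rho=\frac{v-u}y .
\]
Since $\sigma-\sqrt{\sigma^2-g^2}\ge g^2/(2\sigma)$, the left-hand side of \eqref{eq:need} is at most $y\big(g\rho-g^2/(2z)\big)$.

As $I$ is concave with $I(1)=0$, the ratio $I(w)/(1-w)$ is non-decreasing. So $\sigma/I(w)\ge z/(1-w)$ for $w\le v$, and the right-hand side of \eqref{eq:need} is at least
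\[
(z+1)\int_u^v\frac{v-w}{1-w}\,\mathrm dw=(z+1)\,y\,\big(\rho-\ln(1+\rho)\big).
\]
Let $x=g/(z+1)<1$. Maximizing over $\rho$, and using $g\le1$ in the last step,
\[
g\rho-(z+1)\big(\rho-\ln(1+\rho)\big)\le(z+1)\big(-x-\ln(1-x)\big)\le\frac{(z+1)x^2}{2(1-x)}=\frac{g^2}{2(z+1-g)}\le\frac{g^2}{2z}.
\]
This proves \eqref{eq:need}.
\end{proof}

\subsection{Theorem~\ref{thm:budget}}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:ftrl}, \ref{lem:sum} and~\ref{lem:gauss}, because $\psi_k\ge0$ and $\bar b\le b$ on $\C$.

For the lower bounds, fix a distribution $P$ on $\C$ with mean $\bu$. We construct $\bc\sim P$ together with losses that are martingale differences, over a number of rounds with finite mean. Every learner then has expected loss zero, so
\begin{equation}\label{eq:lb}
\Val(b)\ge-\sum_k\ex\Big[c^k\sum_n\ell_n^k\Big]-\ex_Pb(\bc).
\end{equation}

\emph{The Gaussian term.} By continuity we may assume that $P$ is rational. Fix $\tau\in(0,1/2)$ and run the urn \eqref{eq:urn} with $N$ balls. Consider a coordinate $k$ and drop its index. Write $\Delta_n=m_n-m_{n-1}$. Until $m$ first lies outside $(\tau,1-\tau)$, let
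\[
\ell_n=-\frac{\sigma_{n-1}\Delta_n}{I(m_{n-1})},\qquad\sigma_n=\sqrt{\sigma_{n-1}^2-\ell_n^2},\qquad\sigma_0=\sqrt S .
\]
Afterwards let $\ell_n=0$. For large $N$ we have $|\ell_n|\le\min\{1,\sigma_{n-1}/2\}$, so the range and the budget are respected.

In each active step, Taylor expansion and $I''=-1/I$ give, with $I$ and $I'$ evaluated at $m_{n-1}$,
\begin{align*}
\sigma_nI(m_n)&=\sigma_{n-1}\Big(1-\frac{\Delta_n^2}{2I^2}\Big)\Big(I+I'\Delta_n-\frac{\Delta_n^2}{2I}\Big)+O(|\Delta_n|^3)\\
&=\sigma_{n-1}I+\sigma_{n-1}I'\Delta_n+\ell_n\Delta_n+O(|\Delta_n|^3).
\end{align*}
The implied constant depends only on $\tau$ and $S$. Sum over the active steps and take expectations. We have $\ex\sum_n|\Delta_n|^3\le1/(4N)$ and $\ex\sum_n\ell_n\Delta_n=\ex[c\sum_n\ell_n]$. At the exit time, $\sigma I(m)\le\sqrt SI(\tau)$. Hence
\[
-\ex\Big[c\sum_n\ell_n\Big]\ge\sqrt S\big(I(u)-I(\tau)\big)-O(1/N).
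\]
Insert this into \eqref{eq:lb}. Let $N\to\infty$, then $\tau\to0$, and maximize over $P$.

\emph{The entropy term.} Assume all $S_k\ge1$. By continuity we may take $\bu\in(0,1)^K$. Flipping a coordinate, by $u\mapsto1-u$ and $\ell\mapsto-\ell$, preserves the game. So assume $u^k\le1/2$, and put $n_k=\lfloor1/u^k\rfloor\ge2$.

Draw $\max_kn_k$ candidates independently from $P$. In each round eliminate one uniformly at random, and let $\bc$ be the last survivor. Coordinate $k$ has zero loss unless, when $n_k$ candidates remain, exactly one of them has bit $k$ equal to one. In that case it follows this candidate from then on, until the candidate is eliminated. In a round that starts with $j$ candidates, $\ell^k=-1/j$ if the candidate survives and $\ell^k=1-1/j$ otherwise.

These losses have conditional mean zero. They also satisfy $Q^k\le1$, because $\sum_{i>j}i^{-2}+(1-1/j)^2\le1$ for all $j\ge1$. The followed candidate wins with probability $1/n_k$, and otherwise $c^k=0$. So
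\[
-\ex\Big[c^k\sum_n\ell_n^k\Big]=u^k(1-u^k)^{n_k-1}\sum_{j=2}^{n_k}\frac1j\ge\frac{0.23}e\,u^k\big(1+\ln(n_k+1)\big)\ge\frac{H(u^k)}{12}.
\]
The first inequality uses $(1-u)^{1/u-1}\ge1/e$ and $\sum_{j=2}^n1/j\ge0.23(1+\ln(n+1))$, which follows by induction from $n=2$. The second uses $H(u)\le u\ln(e/u)$. Now apply \eqref{eq:lb} with $b=0$.
\end{proof}

\subsection{Corollary~\ref{cor}}
\begin{proof}
(a) Run Component Gauss on the subsets of size $s$ and play the weights $\bu_t/s$. The resulting regret is the subset regret divided by $s$. The lower bound \eqref{eq:lb} for subsets also transfers after division by $s$, because its losses have conditional mean zero whatever weights are played.

(b) Take for $b$ the tangent of $\sum_k(\sqrt{S_k}I(u^k)+H(u^k))$ at $\bpi$. Then $\Psi(\cdot,0)\le0$ by concavity. Lemma~\ref{lem:ftrl} gives $R_T^{\bv}\le b(\bv)-\sum_kH(v^k)=b_{\bpi}(\bv)+\triangle_2(\bv\|\bpi)$.

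For the converse, let $W(\bu)=\sum_k\sqrt{S_k}I(u^k)$. Theorem~\ref{thm:budget} gives $W\le\bar b$ on $\U$. Let $\bpi$ maximize $W-\bar b$ over $\U$. Since $I$ has infinite slope at $0$ and $1$, we have $\bpi\in(0,1)^K$. Optimality makes $\nabla W(\bpi)$ a subgradient of $\bar b$ at $\bpi$. So $b(\bc)\ge\bar b(\bpi)+\nabla W(\bpi)^\top(\bc-\bpi)\ge b_{\bpi}(\bc)$.
\end{proof}

\subsection{Theorem~\ref{thm:squint}}
\begin{proof}
Drop the index $k$, and let $X$ be the feasible set in \eqref{eq:squint}. It is closed, convex, bounded above in both coordinates and closed under decreasing either coordinate. It contains $(0,0)$. Hence $\psi$ is finite, concave, upper semicontinuous and at most zero.

Let $\lambda$ be a supergradient at $u$. Define $x=(x_0,x_1)$ by
\[
\psi(u,V)+\lambda(v-u)=-(1-v)x_0-vx_1\qquad\text{for all $v$.}
\]
This line lies above $\psi$, so no non-negative direction separates $x$ from $X$. Therefore $x\in X$, and $x$ attains the supremum at $u$. By the Lagrange condition, $\big((1-\pi)\partial_xF(x_0,V^0),\,\pi\partial_xF(x_1,V^1)\big)$ is proportional to $(1-u,u)$.

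Put $r_j=(u-j)\ell\ge-1$, so that $(1-v)r_0+vr_1=(u-v)\ell$ for all $v$. We use the inequality $e^{\eta r-\omega(\eta)r^2}\le1+\eta r$ for $r\ge-1$ \citep{FGL}, which holds because $(y-\ln(1+y))/y^2$ is decreasing. It gives
\[
F(x_j+r_j,V^j+r_j^2)\le F(x_j,V^j)+r_j\,\partial_xF(x_j,V^j).
\]
In the constraint the linear terms cancel, since $(1-u)r_0+ur_1=0$. So $(x_0+r_0,x_1+r_1)$ is feasible for the updated statistic $V'$, and
\[
\psi(v,V')\le\psi(u,V)+\lambda(v-u)-(u-v)\ell .
\]
Thus $\psi$ is admissible. Lemmas~\ref{lem:ftrl} and~\ref{lem:sum} give $R_T^{\bv}\le-\sum_k\psi_k(v^k,V_T^k)$.

Finally, fix $\eta$ and $x\in X$, and put $z_j=\eta x_j-\omega(\eta)V^j$. Then $(1-\pi)e^{z_0}+\pi e^{z_1}\le1/\gamma(\eta)$. By Jensen's inequality, $(1-v)z_0+vz_1\le\triangle_2(v\|\pi)-\ln\gamma(\eta)$. Solving for $(1-v)x_0+vx_1$ gives the claimed bound on $-\psi(v,V)$.
\end{proof}

\subsection{Theorem~\ref{thm:K}}
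\begin{proof}
Write $\Lambda=\ln\ln T$. All asymptotics are for $T\to\infty$, with $\C$ and $\kappa$ fixed, and are uniform over learners.

(a) Take $\pi^k=1/2$. For $\alpha\in(0,1)$, give the learning rate $\alpha^i/2$, $i\ge0$, mass proportional to $1/((i+2)\ln^2(i+2))$. Every grid point $\eta\ge\alpha/T$ then satisfies $\triangle_2(\bv\|\bpi)-K\ln\gamma(\eta)\le\Gamma$, for some $\Gamma=(1+o(1))K\Lambda$. With $V=V_T^{\bv}\le KT$, Theorem~\ref{thm:squint} gives
\[
R_T^{\bv}\le\frac{\eta V}{2(1-\eta)}+\frac\Gamma\eta .
\]
Fix a grid point $\bar\eta$ and let $\hat\eta=\sqrt{2\Gamma/V}$, which is at least $1/T$ for large $T$. If $\hat\eta>\bar\eta$, then $\eta=\bar\eta$ gives $R_T^{\bv}=O(\Lambda)$. Otherwise a grid point in $[\alpha\hat\eta,\hat\eta]$ gives
\[
R_T^{\bv}\le\Big(\frac1{1-\bar\eta}+\frac1\alpha\Big)\sqrt{V\Gamma/2}.
\]
For $\alpha$ near one, $\bar\eta$ small and $T$ large, this is at most $\sqrt{\kappa V\Lambda}$. The remaining values of $T$ are absorbed in $D$.

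(b) Suppose some learner satisfies the reverse inequality for all losses and concepts. By padding with zero losses,
\begin{equation}\label{eq:hyp}
R_t^{\bc}\le\sqrt{\kappa V_t^{\bc}\Lambda}+T^{1/10}\qquad\text{for all $t\le T$ and $\bc\in\C$.}
\end{equation}
Flipping coordinates preserves regrets and variances, so assume $\bm0\in\C$. Given signs $\xi_t\in\{-1,1\}$, let
\[
w_t=\min_ku_t^k,\qquad\ell_t^k=\xi_tw_t/u_t^k\quad(\text{with }0/0=1),\qquad M_t=\sum_{i\le t}w_i\xi_i,\qquad N_t=\sum_{i\le t}w_i^2 .
\]
All coordinates now have the same instantaneous regret with respect to $\bm0$, so $R_t^{\bm0}=KM_t$ and $V_t^{\bm0}=KN_t$. With $\alpha=\sqrt{\kappa/(2K)}<1$, inequality \eqref{eq:hyp} implies
\begin{equation}\label{eq:M}
M_t\le\alpha\sqrt{2N_t\Lambda}+T^{1/10}\qquad\text{for all $t\le T$.}
\end{equation}
We show that this keeps $N_T$ small, and that the learner then fails against the other concepts.

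Let $\mathbb P$ be the law of independent fair signs. We use two standard inequalities. For bounded stopping times $\tau$, numbers $x,y>0$, events $E$ and laws $\mathbb P'$,
\begin{gather}
\mathbb P(M_\tau\le-x,\ N_\tau\le y)\le e^{-x^2/(2y)},\label{eq:azuma}\\
\mathbb P'(E)\ln\frac1{\mathbb P(E)}\le\KL(\mathbb P'\|\mathbb P)+\ln2 .\label{eq:com}
\end{gather}
A sign with mean $x$ has relative entropy at most $x^2$ from a fair sign, and $(1+o(1))x^2/2$ as $x\to0$.

\emph{Step 1: $\mathbb P(N_T>\sqrt T)$ decays faster than every power of $\ln T$.}
Extend the process by $w_t=1$ for $t>T$. Let $J=\lfloor\ln T/(4\Lambda)\rfloor$ and $n_j=T^{1/4}(\ln T)^j$ for $0\le j\le J$, so that $n_J\le\sqrt T$. Let $\tau_j$ be the first time at which $N_t\ge n_j$. Then $N_{\tau_j}\le n_j+1$. Fix $\alpha<\beta<\beta_1<1$, and for $1\le j\le J$ define
\[
E_j=\big\{M_{\tau_j}-M_{\tau_{j-1}}\ge\beta\sqrt{2n_j\Lambda}\big\}.
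\]
Condition on the history up to $\tau_{j-1}$. For $\tau_{j-1}<t\le\tau_j$, tilt $\xi_t$ to have conditional mean $\eta w_t$, where $\eta=\beta_1\sqrt{2\Lambda/n_j}$. The tilt has relative entropy at most $(\beta_1^2+o(1))\Lambda$. Under it, $M_{\tau_j}-M_{\tau_{j-1}}$ is the sum of a drift $(1+o(1))\beta_1\sqrt{2n_j\Lambda}$ and a martingale with variance at most $n_j+1$. So $E_j$ has tilted probability $1-o(1)$.

By \eqref{eq:com}, the conditional $\mathbb P$-probability of $E_j$ is at least $(\ln T)^{-\beta_1}$ for large $T$. Also, \eqref{eq:azuma} gives $\mathbb P(M_{\tau_{j-1}}\le-\sqrt{n_j})\le T^{-1/4}$.

If $N_T>\sqrt T$, then all $\tau_j\le T$. In that case $E_j$ and $M_{\tau_{j-1}}>-\sqrt{n_j}$ cannot both occur for large $T$: since $\sqrt{n_j}\ge T^{1/8}$, they would violate \eqref{eq:M} at time $\tau_j$. Hence
\[
\mathbb P(N_T>\sqrt T)\le\exp\big(-J(\ln T)^{-\beta_1}\big)+JT^{-1/4},
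\]
as claimed. By \eqref{eq:azuma}, $\mathbb P(M_T\le-T^{1/3})$ then also decays faster than every power of $\ln T$.

\emph{Step 2: a small bias defeats the learner.}
Let $\bv$ be the average of all concepts and $\nu=\min_kv^k$. Since no coordinate is constant, $\nu>0$. The numbers $\xi_t\ell_t^k$ lie in $[0,1]$ and one of them equals $1$. So $z_t=\xi_t\bv^\top\bl_t$ is predictable and lies in $[\nu,K]$. We have
\[
R_T^{\bv}=KM_T-\sum_{t\le T}\xi_tz_t .
\]
Under $\mathbb P'$, let $\xi_1,\dots,\xi_T$ be independent with mean $-(4K/\nu)\sqrt{\Lambda/T}$. Then $\KL(\mathbb P'\|\mathbb P)=O(\Lambda)$. By Step 1 and \eqref{eq:com}, $\mathbb P'(M_T\le-T^{1/3})\to0$.

Under $\mathbb P'$, the sum $-\sum_t\xi_tz_t$ consists of a drift of at least $4K\sqrt{T\Lambda}$ and a martingale with variance at most $K^2T$. So with probability tending to one,
\[
R_T^{\bv}\ge3K\sqrt{T\Lambda}-KT^{1/3}.
\]
But \eqref{eq:hyp} and $V_T^{\bc}\le KT$ give $R_T^{\bv}\le\max_{\bc}R_T^{\bc}\le\sqrt2K\sqrt{T\Lambda}+T^{1/10}$. For large $T$ this is a contradiction.
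\end{proof}

\end{document}
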